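# SHARP CONVERGENCE THRESHOLDS FOR NON-STATIONARY MULTISPLITTING METHODS WITH GENERAL WEIGHTING MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a hermitian positive definite matrix $A$ and arbitrary weighting matrices, we find the exact worst-case convergence factor of the non-stationary multisplitting method, over all splittings whose iteration matrices obey given bounds in the $A$-norm. It follows that convergence for all P-regular splittings forces the weights to be scalar. With $r\ge2$ processors, condition number at most $\kappa$ and local norms at most $\theta<1$, performing $q$ or more local iterations guarantees convergence for all weights if and only if $\theta^{2q}(1+(r-1)\kappa)<1$. We also find the exact threshold for the asynchronous method with unbounded delays, when the splittings may change from step to step. For fixed $r$ and $\kappa$, the worst case of this threshold is smaller by a factor of order $\sqrt{\log(1/\varepsilon)}$, where $\varepsilon$ bounds the nonzero weights from below.

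## 1. INTRODUCTION

Consider a linear system

$$Ax=b, \tag{1.1}$$

with $A\in\mathbb C^{n\times n}$ hermitian positive definite. A multisplitting, in the sense of O'Leary and White [11], is given by splittings

$$A=F_j-G_j,\qquad \det F_j\neq0,\qquad 1\le j\le r, \tag{1.2}$$

and by *weighting matrices* $E_1,\dots,E_r$, that is, nonnegative diagonal matrices with sum $I$. Put $T_j=F_j^{-1}G_j$ and $P_jx=T_jx+F_j^{-1}b$. In the non-stationary method of Bru, Elsner and Neumann [3], processor $j$ applies $P_j$ a number $q(l,j)\ge1$ of times in step $l$.

**Algorithm 1.** (NON-STATIONARY MULTISPLITTING). Choose $x^{(0)}$. For $l=0,1,2,\dots$, compute in parallel

$$y_j=P_j^{q(l,j)}x^{(l)},\qquad 1\le j\le r,$$

and set

$$x^{(l+1)}=\sum_{j=1}^rE_jy_j. \tag{1.3}$$

Replacing the right-hand side of (1.3) by $\omega\sum_jE_jy_j+(1-\omega)x^{(l)}$, with $\omega$ real, gives the relaxed method (Algorithm 2).

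Castel, Migallón and Penadés [5], extending [11], proved that Algorithm 1 converges for all $q(l,j)\ge 1$ when the splittings are P-regular and the weights are scalar, $E_j=\alpha_jI$. They proved the same for an asynchronous version with bounded delays. Scalar weights oblige every processor to contribute to every component, so other weights are of more practical interest. For these, both papers give examples of divergence, and [5] obtains convergence when $q(l,j)\to\infty$. Migallón, Penadés and Szyld [9] later showed that a fixed number of local iterations is enough, provided it brings the local errors down by a factor smaller than $1/\sum_j\|E_j\|_A$. This is the strongest earlier result we know for general weights and general P-regular splittings. Related work treats two-stage methods [1], [6], weights optimized during the iteration [15], and randomized asynchronous relaxation [4].

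Here these sufficient conditions are replaced by necessary and sufficient ones. Necessity always refers to a class of splittings with prescribed norm bounds; an individual multisplitting may converge beyond our thresholds.

In Section 3 we determine the worst-case convergence factor for every $A$ and every choice of weights. The theorem of [5] is the case in which a certain constant $\gamma$ equals one, and we prove that this happens only for scalar weights. We give sharp bounds for $\gamma$, approximate it by a convex program, and show that the number of local iterations required in [9] can exceed the true one by an arbitrarily large factor. In Section 4 we find the corresponding asynchronous constant, allowing unbounded delays and step-dependent splittings. Its worst case is asymptotic to $\frac12\sqrt{\kappa(r-1)\log(1/\varepsilon)}$ as the lower bound $\varepsilon$ on the nonzero weights tends to zero. An example shows that the logarithmic loss also occurs with fixed splittings, in the very model used in [5]. Section 2 collects the definitions and lemmas.

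## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A=(x^HAx)^{1/2}$, and use the same symbols for the induced matrix norms. Throughout, $A$ is hermitian positive definite, $B=A^{-1}$, and $\kappa(A)=\|A\|\,\|B\|$. The spectral radius is denoted by $\rho$. A splitting $A=F-G$ is *P-regular* if $F^H+G$ is positive definite. If $\xi$ solves (1.1), the errors $e^{(l)}=x^{(l)}-\xi$ of Algorithm 1 satisfy

$$e^{(l+1)}=T^{(l)}e^{(l)},\qquad T^{(l)}=\sum_{j=1}^rE_jT_j^{q(l,j)}. \tag{2.1}$$

Convergence of an algorithm means that $e^{(l)}\to0$ for every $x^{(0)}$.

For comparison we state the two earlier results in this notation. Neither is used in our proofs.

**Theorem 2.1** ([5, Theorem 3.3]). *If the splittings (1.2) are P-regular and $E_j=\alpha_jI$ with $\alpha_j>0$, then Algorithm 1 converges for all $q(l,j)\ge1$.*

**Theorem 2.2** ([9]). *Let $A$ be real, let the splittings (1.2) be P-regular, and suppose that $\|T_j^{q(l,j)}\|_A\le\tau$ for all $l,j$. If $\tau\sum_j\|E_j\|_A<1$, then Algorithm 1 converges.*

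The next lemma is classical.

**Lemma 2.3.** *A splitting $A=F-G$ is P-regular if and only if $\|F^{-1}G\|_A<1$. Every matrix $T$ with $\|T\|_A<1$ is the iteration matrix of a P-regular splitting of $A$.*

*Proof.* With $T=F^{-1}G$ we have $A-T^HAT=(F^{-1}A)^H(F^H+G)(F^{-1}A)$, which gives the first assertion. For the second, take $F=A(I-T)^{-1}$ and $G=F-A$. □

**Lemma 2.4.** *Let $\|x\|_A=\|y\|_A>0$, $0<\theta<1$ and $q\ge1$. Some P-regular splitting of $A$ has an iteration matrix $T$ with $\|T\|_A=\theta$ and $T^qx=\theta^qy$.*

*Proof.* Choose a matrix $V$, unitary for the $A$-inner product, with $Vx=y$. By the spectral theorem $V=U^q$ for some $U$ that is unitary for the same inner product. Apply Lemma 2.3 to $T=\theta U$. □

For a family $W=(W_1,\dots,W_m)$ of nonnegative diagonal matrices, define

$$\gamma(A,W)=\max\Big\{\Big\|\sum_{k=1}^mW_ky_k\Big\|_A:\ \|y_k\|_A\le1,\ 1\le k\le m\Big\}. \tag{2.2}$$

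By homogeneity,

$$\Big\|\sum_kW_ky_k\Big\|_A\le\gamma(A,W)\max_k\|y_k\|_A\qquad\text{for all }y_1,\dots,y_m. \tag{2.3}$$

**Lemma 2.5.** *The maximum in (2.2) is attained with $\|y_k\|_A=1$ for all $k$, and*

$$\gamma(A,W)=\max_{\|w\|_B=1}\ \sum_{k=1}^m\|W_kw\|_B. \tag{2.4}$$

*Proof.* Insert $\|x\|_A=\max_{\|w\|_B=1}\operatorname{Re}w^Hx$ in (2.2) and maximize over the $y_k$ first. The maximum of $\operatorname{Re}(W_kw)^Hy_k$ is $\|W_kw\|_B$, and it is attained on the unit sphere. □

When $\sum_kW_k=I$ we put $\Delta(W)=\gamma(I,W)^2$. Setting $p_i=|w_i|^2$ in (2.4) gives

$$\sqrt{\Delta(W)}=\max_p\sum_{k=1}^m\Big(\sum_{i=1}^np_i(W_k)_{ii}^2\Big)^{1/2}, \tag{2.5}$$

where $p$ ranges over probability vectors. In information theory, $\log\Delta(W)$ is known as the order-two capacity of the stochastic matrix $((W_k)_{ii})_{i,k}$; see Sibson [13].

## 3. CONVERGENCE OF NON-STATIONARY METHODS

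Fix numbers $0<\theta_j<1$ and integers $q_j\ge1$. We call the splittings and iteration counts *admissible* if

$$\|T_j\|_A\le\theta_j,\qquad q(l,j)\ge q_j\qquad\text{for all } l,j.$$

By Lemma 2.3, any P-regular splittings are admissible for suitable $\theta_j$. Write $E=(E_1,\dots,E_r)$ and

$$\sigma=\gamma\big(A,(\theta_1^{q_1}E_1,\dots,\theta_r^{q_r}E_r)\big).$$

If all $\theta_j=\theta$ and all $q_j=q$, then $\sigma=\theta^q\gamma(A,E)$.

**Theorem 3.1.** *Let $A$ be hermitian positive definite and let $E_1,\dots,E_r$ be any weighting matrices.*

(a) *For all admissible splittings and counts, Algorithm 1 satisfies $\|e^{(l)}\|_A\le\sigma^l\|e^{(0)}\|_A$.*

(b) *There are admissible splittings such that, with $q(l,j)=q_j$, the iteration matrix (2.1) has the eigenvalue $\sigma$.*

*Hence Algorithm 1 converges for all admissible splittings and counts if and only if $\sigma<1$.*

*Proof.* The vectors $\theta_j^{-q_j}T_j^{q(l,j)}e^{(l)}$ have $A$-norm at most $\|e^{(l)}\|_A$. So (a) follows from (2.1) and (2.3).

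Since $\sum_j\theta_j^{q_j}E_j$ is nonsingular, $\sigma>0$. By Lemma 2.5 there are vectors $x,y_1,\dots,y_r$ of unit $A$-norm with $\sum_j\theta_j^{q_j}E_jy_j=\sigma x$. Lemma 2.4 provides splittings with $\|T_j\|_A=\theta_j$ and $T_j^{q_j}x=\theta_j^{q_j}y_j$. Then $T^{(l)}x=\sigma x$ for all $l$. □

The proof of (a) uses only the bounds $\|T_j^{q(l,j)}\|_A\le\theta_j^{q_j}$, and it allows the splittings to depend on $l$. Since $\gamma(A,E)\le\sum_j\|E_j\|_A$, it contains Theorems 2.1 and 2.2. To make the criterion explicit, we now separate the effect of the weights from that of the matrix.

**Theorem 3.2.** *Let $W_1,\dots,W_m$ be weighting matrices of order $n$, and let $\Delta=\Delta(W)$.*

(a) *For every hermitian positive definite $A$,*

$$\Delta\le\gamma(A,W)^2\le1+\kappa(A)(\Delta-1). \tag{3.1}$$

(b) *We have $1\le\Delta\le\min\{m,n\}$, and $\Delta=1$ if and only if every $W_k$ is scalar.*

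(c) *If $n\ge2$ and $\kappa\ge1$, there is an $A$ with $\kappa(A)=\kappa$ and $\gamma(A,W)\ge\sqrt\kappa(\sqrt\Delta-1)$. If the $W_k$ are the $n$ coordinate projections, $A$ can be chosen so that $\gamma(A,W)^2=1+(n-1)\kappa$.*

*Proof.* (a) Write $A=Q^HQ$ with $Q$ upper triangular. Then $\widetilde W_k=QW_kQ^{-1}$ is upper triangular with the same diagonal as $W_k$. If $\|z_k\|\le1$ and $S$ is diagonal with entries $\pm1$, the choice $y_k=Q^{-1}Sz_k$ in (2.2) gives

$$\Big\|\sum_kS\widetilde W_kSz_k\Big\|\le\gamma(A,W).$$

The average of $S\widetilde W_kS$ over all such $S$ is $W_k$. Hence $\|\sum_kW_kz_k\|\le\gamma(A,W)$, which is the lower bound.

For the upper bound, let $\|w\|_B=1$ and discard the indices with $W_kw=0$. Put $s=\sum_k\|W_kw\|$ and $\alpha_k=\|W_kw\|/s$. Since $\sum_k\alpha_k=1$ and $\sum_kW_kw=w$, every inner product norm $\|\cdot\|_*$ satisfies

$$\sum_k\frac{\|W_kw\|_*^2}{\alpha_k}=\|w\|_*^2+\sum_k\frac{\|W_kw-\alpha_kw\|_*^2}{\alpha_k}. \tag{3.2}$$

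For the Euclidean norm the left-hand side is $s^2\le\Delta\|w\|^2$, so the last sum is at most $(\Delta-1)\|w\|^2$. The Cauchy–Schwarz inequality and (3.2) for $\|\cdot\|_B$ now give

$$\Big(\sum_k\|W_kw\|_B\Big)^2\le\sum_k\frac{\|W_kw\|_B^2}{\alpha_k}\le1+\|B\|(\Delta-1)\|w\|^2.$$

Here $\Delta\ge1$ by the triangle inequality, and $\|w\|^2\le\|A\|$. Apply (2.4).

(b) Let $\|w\|=1$. From $\|W_kw\|^2\le\|W_k\|\,w^HW_kw$ and the Cauchy–Schwarz inequality we get $(\sum_k\|W_kw\|)^2\le\sum_k\|W_k\|$. This is at most $m$, and also at most $\sum_k\operatorname{tr}W_k=n$.

Scalar weights clearly give $\Delta=1$. Conversely, take $w=n^{-1/2}(1,\dots,1)^T$. Then $\|W_kw\|\ge w^HW_kw$, with strict inequality unless $W_k$ is scalar. The right-hand sides add up to one.

(c) Choose $w$ with $\|w\|=1$ and $\sum_k\|W_kw\|=\sqrt\Delta$, and define $A$ by $B=\kappa I-(\kappa-1)ww^H$. Then $\kappa(A)=\kappa$, $\|w\|_B=1$, and

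$$\|W_kw\|_B^2=\kappa\|W_kw\|^2-(\kappa-1)(w^HW_kw)^2\ge\kappa\big(\|W_kw\|-w^HW_kw\big)^2.$$

Taking square roots and summing proves the first claim. For the coordinate projections we may take $w=n^{-1/2}(1,\dots,1)^T$. Then $\|W_kw\|_B^2=\kappa/n-(\kappa-1)/n^2$, so $\gamma(A,W)^2\ge1+(n-1)\kappa$. Equality follows from (a) and (b). □

A change of variables in (2.2) shows that $\gamma(D^HAD,W)=\gamma(A,W)$ for nonsingular diagonal $D$. Thus $\kappa(A)$ in (3.1) may be replaced by the condition number after any diagonal scaling.

Our first corollary is the converse of Theorem 2.1. It holds for each individual matrix $A$.

**Corollary 3.3.** *Fix $A$, weighting matrices $E_j$, and an integer $q\ge1$. Algorithm 1 converges for all P-regular splittings and all $q(l,j)\ge q$ if and only if every $E_j$ is scalar.*

*Proof.* By Theorem 3.1 the stated convergence means that $\theta^q\gamma(A,E)<1$ for every $\theta\in(0,1)$, that is, $\gamma(A,E)\le1$. By Theorem 3.2 this is equivalent to the weights being scalar. □

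**Corollary 3.4.** *Let $r\ge2$, $\kappa\ge1$, $0<\theta<1$ and $q\ge1$. Algorithm 1 converges for all hermitian positive definite $A$ (of any order) with $\kappa(A)\le\kappa$, all weighting matrices, all splittings with $\|T_j\|_A\le\theta$, and all $q(l,j)\ge q$, if and only if*

$$q>\frac{\log\big(1+(r-1)\kappa\big)}{2\log(1/\theta)}.$$

*Proof.* By Theorem 3.2 the largest possible value of $\gamma(A,E)^2$ is $1+(r-1)\kappa$, and it is attained with $n=r$. Apply Theorem 3.1. □

**Example 3.5.** Let $A=I$ and $\|T_j\|\le\theta$. If the $E_j$ are nonzero and have entries $0$ and $1$, then $\gamma(A,E)=\sqrt r$, whereas $\sum_j\|E_j\|_A=r$. Up to rounding, Theorem 3.1 halves the number of local iterations required by Theorem 2.2.

The gain can be much larger. For $E_1=\operatorname{diag}(\frac12+\eta,\frac12-\eta)$ and $E_2=I-E_1$, with $0<\eta<\frac12$, formula (2.5) gives $\gamma(A,E)^2=1+4\eta^2$, whereas $\sum_j\|E_j\|_A=1+2\eta$. As $\theta\to1$, the ratio of the two iteration counts tends to $2\log(1+2\eta)/\log(1+4\eta^2)$. This is asymptotic to $1/\eta$ as $\eta\to0$.

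Although (2.2) maximizes a convex function, its value is within 12% of the solution of a convex minimization problem. The proof adapts the Gaussian rounding used for the positive semidefinite Grothendieck inequality [10], [12].

**Theorem 3.6.** *For nonnegative diagonal matrices $W_1,\dots,W_m$, let*

$$\widehat\gamma^{\,2}=\inf\Big\{\rho\Big(A\sum_k\alpha_k^{-1}W_kBW_k\Big):\ \alpha_k>0,\ \sum_k\alpha_k=1\Big\}.$$

*Then $\frac{\sqrt\pi}{2}\,\widehat\gamma\le\gamma(A,W)\le\widehat\gamma$.*

*Proof.* Put $C_k=W_kBW_k$. The spectral radius above is the maximum of $\sum_k\alpha_k^{-1}w^HC_kw$ over $\|w\|_B=1$. So (2.4) and the Cauchy–Schwarz inequality give the upper bound.

The spectral radius is also the maximum of $\sum_k\alpha_k^{-1}\operatorname{tr}(C_kX)$ over the compact convex set of hermitian positive semidefinite $X$ with $\operatorname{tr}(BX)=1$. This function is continuous, convex in $\alpha$ and linear in $X$, so the minimax theorem [14] allows us to exchange the infimum and the maximum. Minimizing over $\alpha$, we find an $X$ with $\widehat\gamma=\sum_k(\operatorname{tr}C_kX)^{1/2}$.

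Let $w$ be a centered, circularly symmetric complex Gaussian vector with covariance $X$. Then $w^HC_kw$ is distributed as $\sum_i\lambda_i|g_i|^2$, where the $g_i$ are standard complex Gaussians, $\lambda_i\ge0$, and $\sum_i\lambda_i=\operatorname{tr}C_kX$. Concavity of the square root and $\mathbb E|g_i|=\sqrt\pi/2$ give

$$\mathbb E\|W_kw\|_B\ge\tfrac{\sqrt\pi}2(\operatorname{tr}C_kX)^{1/2}.$$

Also $\mathbb E\|w\|_B\le1$. Now take expectations in $\sum_k\|W_kw\|_B\le\gamma(A,W)\|w\|_B$. □

The extremal splittings in Theorem 3.1 need not be hermitian. The next result shows that symmetry does not remove the obstruction. For real $A$, let $\gamma_{\mathbb R}$ be the maximum (2.2) for $W=E$ over real vectors. Lemma 2.5 and Theorem 3.2 hold over the reals with the same proofs. In particular, $\gamma_{\mathbb R}>1$ unless the weights are scalar.

**Theorem 3.7.** *Let $A$ be real, $0<\theta<1$ and $q\ge1$. Algorithm 1 converges for all splittings with $G_j$ real symmetric positive semidefinite and $\rho(T_j)\le\theta$, and all $q(l,j)\ge q$, if and only if $\theta^q(1+\gamma_{\mathbb R})<2$.*

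*Proof.* It suffices to consider real errors. Put $\tau=\theta^q$. The matrix $AT_j=A-A(A+G_j)^{-1}A$ is symmetric positive semidefinite. Hence $T_j^{q(l,j)}$ is self-adjoint for the $A$-inner product, with spectrum in $[0,\tau]$, and $\|T_j^{q(l,j)}-\frac\tau2I\|_A\le\frac\tau2$. By (2.3), $\|T^{(l)}\|_A\le\frac\tau2(1+\gamma_{\mathbb R})$.

Conversely, take real $x,y_j$ of unit $A$-norm with $\sum_jE_jy_j=\gamma_{\mathbb R}x$. Let $\Pi_j$ be the $A$-orthogonal projection onto the span of $x+y_j$, so that $\Pi_jx=\frac12(x+y_j)$. The matrix $G_j=\frac\theta{1-\theta}A\Pi_j$ is symmetric positive semidefinite and gives $T_j=\theta\Pi_j$. With $q(l,j)=q$ we obtain $T^{(l)}x=\frac\tau2(1+\gamma_{\mathbb R})x$. □

We close the section with the exact range of the relaxation parameter. In particular, no choice of $\omega$ can compensate for too few local iterations.

**Theorem 3.8.** *Algorithm 2 converges for all admissible splittings and counts if and only if $\sigma<1$ and $0<\omega<2/(1+\sigma)$.*

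*Proof.* The iteration matrices $(1-\omega)I+\omega T^{(l)}$ have $A$-norm at most $\mu=|1-\omega|+|\omega|\sigma$. In the proof of Theorem 3.1(b) we may replace every $y_j$ by $-y_j$. So each of the numbers $1-\omega\pm\omega\sigma$ occurs as an eigenvalue for some admissible splittings, and one of them has modulus $\mu$. Finally, $\mu<1$ is equivalent to the stated conditions. □

## 4. ASYNCHRONOUS ITERATIONS

We now let the processors write their results one at a time. In step $l$, processor $j_l$ delivers a vector computed from an earlier iterate $x^{(s_l)}$, where $0\le s_l\le l$.

**Algorithm 3.** (ASYNCHRONOUS NON-STATIONARY MULTISPLITTING). Choose $x^{(0)}$. For $l=0,1,2,\dots$, set

$$x^{(l+1)}=(I-E_{j_l})x^{(l)}+E_{j_l}P_{j_l}^{q(l)}x^{(s_l)}. \tag{4.1}$$

The schedule $(j_l,s_l)$ is *totally asynchronous* if every processor occurs infinitely often and $s_l\to\infty$; compare [2], [8]. In the model of [3] and [5], the delays $l-s_l$ are bounded, and $x^{(s_l)}$ is the iterate produced by the previous update of processor $j_l$ (or $x^{(0)}$ if there is none).

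We denote by $H_l=T_{j_l}^{q(l)}$ the matrix acting on $e^{(s_l)}$. Unless the splittings are said to be fixed, the one used in step $l$ may depend on $l$.

To a word $u=(u_1,\dots,u_m)$ in the letters $1,\dots,r$ we attach the matrices

$$R_k=\prod_{h\le k}(I-E_{u_h}),\qquad W_k=E_{u_k}R_{k-1}\quad(1\le k\le m),\qquad W_{m+1}=R_m,$$

with $R_0=I$. Since $W_k=R_{k-1}-R_k$ for $k\le m$, the family $W(u)=(W_1,\dots,W_{m+1})$ consists of weighting matrices. For $u=(j_{t+m-1},\dots,j_t)$, repeated use of (4.1) gives

$$e^{(t+m)}=\sum_{k=1}^mW_kH_{t+m-k}\,e^{(s_{t+m-k})}+W_{m+1}e^{(t)}. \tag{4.2}$$

Every diagonal position carries a weight of at least $1/r$ for some processor. Therefore

$$\|R_m\|\le(1-1/r)^M\quad\text{if every letter occurs at least $M$ times in }u. \tag{4.3}$$

Define

$$\gamma_\infty(A,E)=\sup_u\gamma(A,W(u)).$$

By Theorem 3.2, $1\le\gamma_\infty^2\le1+(n-1)\kappa(A)$. Appending letters to $u$ splits $W_{m+1}$ into summands, so by (2.4) it cannot decrease $\gamma(A,W(u))$.

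The sufficiency proof below follows the usual pattern for total asynchronism [2], [8]. Proving necessity by an adversarial schedule goes back to Chazan and Miranker [7].

**Theorem 4.1.** *Let $A$ be hermitian positive definite, let $E_1,\dots,E_r$ be any weighting matrices, and let $\tau=\theta^q$ with $0<\theta<1$ and $q\ge1$.*

(a) *If $\tau\gamma_\infty<1$ and $\|H_l\|_A\le\tau$ for all $l$, then Algorithm 3 converges for every totally asynchronous schedule.*

(b) *If $\tau\gamma_\infty\ge1$, it fails to converge for some totally asynchronous schedule, with $q(l)=q$ and step-dependent P-regular splittings whose iteration matrices have $A$-norm $\theta$. If $\tau\gamma_\infty>1$, the delays can be taken bounded.*

*Proof.* (a) Use (4.2) with $t=0$, together with (2.3). Induction on $l$ gives $\|e^{(l)}\|_A\le\gamma_\infty\|e^{(0)}\|_A$. Thus $\lambda=\limsup\|e^{(l)}\|_A$ is finite. Given $\eta>0$, choose $t$ such that $\|e^{(s_l)}\|_A\le\lambda+\eta$ for all $l\ge t$. Then

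$$\|e^{(t+m)}\|_A\le\tau\gamma_\infty(\lambda+\eta)+\|W_{m+1}e^{(t)}\|_A.$$

The last term tends to zero as $m\to\infty$, by (4.3). Hence $\lambda\le\tau\gamma_\infty\lambda$, and $\lambda=0$.

(b) Given $0<\eta<1$, choose $u$ with $\tau\gamma(A,W(u))\ge\tau\gamma_\infty-\eta/2$. By appending copies of $(1,\dots,r)$ we may assume that $u$ contains every letter and that $\|W_{m+1}\|_A\le\eta/4$. Let $y_1,\dots,y_{m+1}$ be maximizers in (2.2) of unit $A$-norm.

Suppose that $\nu=\|e^{(t)}\|_A>0$. Perform $m$ updates by the processors $u_m,\dots,u_1$, in that order, all reading $x^{(t)}$. By Lemma 2.4 the splittings can be chosen so that $H_{t+m-k}e^{(t)}=\tau\nu y_k$. Then (4.2) becomes

$$e^{(t+m)}=\tau\nu\sum_{k=1}^{m+1}W_ky_k+W_{m+1}\big(e^{(t)}-\tau\nu y_{m+1}\big),$$

so that $\|e^{(t+m)}\|_A\ge(\tau\gamma_\infty-\eta)\nu$.

Start from $e^{(0)}\ne0$ and concatenate such blocks with $\eta=\frac12,\frac14,\frac18,\dots$. The schedule is totally asynchronous, and the error does not tend to zero because $\prod_{i\ge1}(1-2^{-i})>0$. If $\tau\gamma_\infty>1$, use one word, with $\eta<\tau\gamma_\infty-1$, in every block. □

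**Corollary 4.2.** (a) *With scalar weights and fixed P-regular splittings, Algorithm 3 converges for all $q(l)\ge1$ and every totally asynchronous schedule.*

(b) *Suppose that the weights have entries $0$ and $1$. Algorithm 3 converges for all fixed splittings with $\|T_j\|_A\le\theta$, all $q(l)\ge q$, and all totally asynchronous schedules if and only if $\theta^q\gamma(A,E)<1$.*

*Proof.* In case (a) every $W(u)$ is scalar, so $\gamma_\infty=1$.

In case (b), for $k\le m$, the matrix $W_k$ equals $E_{u_k}$ at the first occurrence of a letter and is zero otherwise. The matrix $W_{m+1}$ is the sum of the unused $E_j$. Hence $\gamma_\infty=\gamma(A,E)$, which gives sufficiency. A cyclic schedule in which all processors read at the start of the cycle reproduces Algorithm 1, so necessity follows from Theorem 3.1(b). □

For the two kinds of weights in Corollary 4.2, asynchronism does not change the threshold. For other weights it can. Let $\Gamma(r,\kappa,\varepsilon)$ be the supremum of $\gamma_\infty(A,E)$ over all orders $n$, all $A$ with $\kappa(A)\le\kappa$, and all families of $r$ weighting matrices whose nonzero entries are at least $\varepsilon$. The synchronous counterpart of $\Gamma^2$ is $1+(r-1)\kappa$, whatever the value of $\varepsilon$.

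**Theorem 4.3.** *Let $r\ge2$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$. Then*

$$\Gamma(r,\kappa,\varepsilon)\le\sqrt{\kappa r}\,\Big(\sqrt2+\tfrac12\sqrt{1+\log(1/\varepsilon)}\Big). \tag{4.4}$$

*Moreover, for fixed $r$ and $\kappa$,*

$$\lim_{\varepsilon\to0}\frac{\Gamma(r,\kappa,\varepsilon)^2}{\log(1/\varepsilon)}=\frac{\kappa(r-1)}4. \tag{4.5}$$

*Proof.* Put $D=\Gamma(r,1,\varepsilon)$ and $\Lambda=1+\log(1/\varepsilon)$. Theorem 3.2 gives $\sqrt\kappa(D-1)\le\Gamma\le\sqrt\kappa D$, so it suffices to treat $\kappa=1$. For a word $u$ of length $m$ and a probability vector $p$, write

$$\pi_k(i)=(W_k)_{ii},\qquad c_k=\Big(\sum_ip_i\pi_k(i)^2\Big)^{1/2}.$$

By (2.5), $D$ is the supremum of $\sum_kc_k$ over the allowed weights, $u$ and $p$. For $k\le m$, let $a_k$ be the number of indices $h<k$ with $u_h=u_k$.

*Step 1.* We claim that

$$\sum_{k\le m}a_kc_k^2\le\tfrac14. \tag{4.6}$$

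Fix $i$ and put $S_k=(R_k)_{ii}$, a nonincreasing sequence in $[0,1]$. Consider an index $k\le m$ with $a_k\pi_k(i)>0$, and let $t=(E_{u_k})_{ii}$. Then

$$\pi_k(i)=tS_{k-1},\qquad S_k=(1-t)S_{k-1},\qquad 0<S_{k-1}\le(1-t)^{a_k}.$$

Comparison of power series gives $-\log(1-t)\ge t/(1-t/2)$. Hence $a_kt\le(1-t/2)\log(1/S_{k-1})$, and

$$a_k\pi_k(i)^2\le t(1-t/2)S_{k-1}^2\log\frac1{S_{k-1}}=\log\frac1{S_{k-1}}\int_{S_k}^{S_{k-1}}s\,ds\le\int_{S_k}^{S_{k-1}}s\log\frac1s\,ds.$$

Summing over $k$ gives at most $\int_0^1s\log(1/s)\,ds=\frac14$. Averaging over $i$ proves (4.6).

*Step 2.* Let $N=\lceil1/\varepsilon\rceil$, and let $J$ be the set of $k\le m$ with $1\le a_k<N$. By (4.6) and the Cauchy–Schwarz inequality, every $J'\subseteq J$ satisfies

$$\sum_{k\in J'}c_k\le\frac12\Big(\sum_{k\in J'}\frac1{a_k}\Big)^{1/2}. \tag{4.7}$$

Each letter contributes at most $\sum_{a=1}^{N-1}1/a\le\Lambda$ to the last sum.

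For $k\notin J$, put $d_k=1$ if $k=m+1$ or $a_k=0$, and $d_k=\varepsilon(1-\varepsilon)^{a_k}$ if $a_k\ge N$. Then $\pi_k(i)\le d_k$, because $t(1-t)^a$ decreases on $[\varepsilon,1]$ when $a\ge N$. Therefore

$$\sum_{k\notin J}\frac{c_k^2}{d_k}\le\sum_{k,i}p_i\pi_k(i)=1,\qquad\sum_{k\notin J}d_k\le r+1+r(1-\varepsilon)^N\le2r.$$

It follows that $\sum_{k\notin J}c_k\le\sqrt{2r}$. Together with (4.7), this gives $D\le\sqrt{2r}+\frac12\sqrt{r\Lambda}$, which proves (4.4).

*Step 3.* Fix an integer $M\ge1$. Let $u'$ be the shortest prefix of $u$ in which every letter occurs at least $M$ times. If there is no such prefix, let $u'=u$ and count the index $m+1$ with it. In both cases some letter occurs at most $M$ times in $u'$. By Step 2, the $c_k$ belonging to $u'$ have sum at most $\sqrt{2r}+\frac12\sqrt{(r-1)\Lambda+M}$.

The remaining $W_k$, if any, are the matrices attached to the rest of the word, multiplied by a diagonal matrix of norm at most $(1-1/r)^M$; see (4.3). Consequently

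$$D\le\sqrt{2r}+\tfrac12\sqrt{(r-1)\Lambda+M}+(1-1/r)^MD.$$

Since $D$ is finite, letting $\varepsilon\to0$ and then $M\to\infty$ gives $\limsup D^2/\Lambda\le(r-1)/4$.

*Step 4.* For the lower bound, now put $N=\lfloor1/\varepsilon\rfloor$. Index the coordinates by pairs $(j,h)$ with $1\le j\le r-1$ and $2\le h\le N$. At $(j,h)$, give weight $1/h$ to processor $j$, weight $1-1/h$ to processor $r$, and weight zero to the others. Let $u$ consist of $N$ copies of each of the letters $1,\dots,r-1$, and set

$$p_{(j,h)}=\frac1{(r-1)Lh},\qquad L=\sum_{h=2}^N\frac1h.$$

For every index $k$ with $a_k=a$,

$$c_k^2=\frac1{(r-1)L}\sum_{h=2}^Nh^{-3}(1-1/h)^{2a}.$$

For fixed $C>1$, convergence of Riemann sums gives

$$\lim_{a\to\infty}a^2\sum_{a/C\le h\le Ca}h^{-3}(1-1/h)^{2a}=\int_{1/C}^Cs^{-3}\exp(-2/s)\,ds,$$

and the integral tends to $\frac14$ as $C\to\infty$. So for each $\eta\in(0,1)$ there are $C$ and $a_0$, independent of $N$, such that

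$$c_k\ge\frac{1-\eta}{2a_k\sqrt{(r-1)L}}\qquad\text{whenever }a_0\le a_k\le N/C.$$

Each such value of $a_k$ occurs $r-1$ times. Summing, and using $L\sim\log N\sim\Lambda$, we get $\liminf D^2/\Lambda\ge(1-\eta)^2(r-1)/4$. This proves (4.5). □

For general weights, Theorem 4.1(b) uses step-dependent splittings and a free choice of $s_l$. We do not claim that $\gamma_\infty$ remains the exact constant without this freedom. However, the order $\sqrt{\log(1/\varepsilon)}$ in (4.4) cannot be improved even in the model of [5].

**Theorem 4.4.** *Let $0<\tau<1$ and let $L>256/\tau^2$ be an integer. For a suitable order $n$ there are three fixed P-regular splittings of $A=I$, weighting matrices with nonzero entries at least $2^{-L}$, and periodic sequences $j_l$, $q(l)$ with the following properties. All three processors occur, each reads the iterate produced by its own previous update, $\|H_l\|\le\tau$ for all $l$, and Algorithm 3 diverges.*

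*Proof.* Take $b=0$. Choose $q\ge2$ so large that $\theta=\tau^{1/q}$ satisfies $\theta^L\ge\frac12$. Let $n=2L+q-1$, and name the coordinate vectors $f_1,\dots,f_L$, $g_1,\dots,g_L$, $z_1,\dots,z_{q-1}$. The weights of the three processors are

$$(2^{-k},\,0,\,1-2^{-k})\ \text{ at }f_k,\qquad(0,\,2^{-k},\,1-2^{-k})\ \text{ at }g_k,\qquad(0,0,1)\ \text{ at }z_i.$$

Put $\bar f=L^{-1/2}\sum_kf_k$ and $\bar g=L^{-1/2}\sum_kg_k$. Let $T_1$ be $\theta$ times the shift

$$\bar g\mapsto z_1\mapsto\dots\mapsto z_{q-1}\mapsto f_1\mapsto\dots\mapsto f_L\mapsto0,$$

extended by zero on the orthogonal complement of these vectors. Define $T_2$ in the same way with $f$ and $g$ exchanged, and let $T_3=0$. These matrices have norm at most $\theta$, so they come from P-regular splittings by Lemma 2.3. We shall always have $q(l)\ge q$, whence $\|H_l\|\le\tau$.

The $T_j$ are entrywise nonnegative. Starting from $x^{(0)}=\bar g$, all iterates are therefore nonnegative. Moreover, for $1\le k\le L$,

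$$f_k^TT_1^{q+k-1}x=\theta^{q+k-1}\,\bar g^Tx,\qquad\theta^{q+k-1}\ge\tau/2. \tag{4.8}$$

A *run* of processor 1 is a sequence of consecutive updates by that processor. It begins with one update with $q(l)=q$. Then, for $k=L,L-1,\dots,1$, comes phase $k$, which has $2^k$ updates with $q(l)=q+k-1$.

Since $E_1$ vanishes at every $g_k$, the number $\beta=\bar g^Tx$ is constant during the run. Every update except the first reads an iterate produced in the run. We use the bounds $\frac14\le(1-2^{-k})^{2^k}\le\frac12$. By (4.8), $f_k^Tx\ge\tau\beta/4$ at the end of phase $k$. Fewer than $2^k$ updates of the run remain, and each of them preserves at least the fraction $1-2^{-k}$ of this component. Thus, at the end of the run, $f_k^Tx\ge\tau\beta/16$ for all $k$, and

$$\bar f^Tx\ge\lambda\beta,\qquad\lambda=\tau\sqrt L/16>1.$$

A run of processor 2 is defined in the same way, and it has the same effect with $\bar f$ and $\bar g$ exchanged. An update by processor 3, for which we take $q(l)=q$, multiplies $\bar g^Tx$ by at least $2^{-L}$.

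Choose $M$ with $\lambda^{2M}>2^L$. Let one period consist of $M$ pairs of runs of processors 1 and 2, followed by one update of processor 3. Each period multiplies $\bar g^Tx$ by at least $2^{-L}\lambda^{2M}>1$, so the iterates are unbounded. □

With the same splittings and weights, and with $q(l,j)\ge q$, Algorithm 1 converges whenever $\tau<1/\sqrt3$, by Corollary 3.4. Hence that corollary has no asynchronous analogue in which the threshold for $\theta^q$ depends only on $r$ and $\kappa$.

## REFERENCES

[1] Z.-Z. Bai and C.-L. Wang, *On the convergence of nonstationary multisplitting two-stage iteration methods for Hermitian positive definite linear systems*, J. Comput. Appl. Math. **138** (2002), 287–296.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and distributed computation: numerical methods*, Prentice Hall, Englewood Cliffs, 1989.

[3] R. Bru, L. Elsner, and M. Neumann, *Models of parallel chaotic iteration methods*, Linear Algebra Appl. **103** (1988), 175–192.

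[4] E. Carson and Y. Ma, *Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis*, arXiv:2609.15605 (2026).

[5] M. J. Castel, V. Migallón, and J. Penadés, *Convergence of non-stationary parallel multisplitting methods for hermitian positive definite matrices*, Math. Comp. **67** (1998), 209–220.

[6] M. J. Castel, V. Migallón, and J. Penadés, *On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning*, Electron. Trans. Numer. Anal. **12** (2001), 88–112.

[7] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl. **2** (1969), 199–222.

[8] A. Frommer and D. B. Szyld, *On asynchronous iterations*, J. Comput. Appl. Math. **123** (2000), 201–216.

[9] V. Migallón, J. Penadés, and D. B. Szyld, *Nonstationary multisplittings with general weighting matrices*, SIAM J. Matrix Anal. Appl. **22** (2001), 1089–1094.

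[10] Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. **9** (1998), 141–160.

[11] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Alg. Disc. Meth. **6** (1985), 630–640.

[12] R. E. Rietz, *A proof of the Grothendieck inequality*, Israel J. Math. **19** (1974), 271–276.

[13] R. Sibson, *Information radius*, Z. Wahrsch. Verw. Gebiete **14** (1969), 149–160.

[14] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[15] C.-L. Wang, G.-Y. Meng, and X.-R. Yong, *Modified parallel multisplitting iterative methods for non-Hermitian positive definite systems*, Adv. Comput. Math. **38** (2013), 859–872.
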